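# A Short Proof of the Regret Bounds for Gain Mismatch in MMSE Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum mean square error (MMSE) estimator tuned to the wrong gain of a Gaussian channel incurs an excess error, called regret. Fozunbal bounded this regret, to second order in the gain error, by a weighted conditional Fisher information. We prove that bound from two covariance inequalities, those of Cauchy–Schwarz and Chebyshev, without using any divergence between distributions. The proof covers every input with a finite second moment and justifies averaging the remainder over the output. For zero-mean inputs it lowers the weight from $6\sigma_x^2+8Y^2/a^2$ to $\sigma_x^2+Y^2/a^2$. The same argument halves the bound on relative regret.

## I. Introduction

Suppose that a receiver observes a signal scaled by a gain $a$ and corrupted by Gaussian noise. It knows the law of the signal, but has only an estimate $b$ of the gain, so it computes the conditional mean as if $b$ were correct. Motivated by blind deconvolution, Fozunbal [1] asked what this substitution costs. His main result [1, Lemma III.1] bounds the excess mean square error by

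$$
R(b,a)\le (b-a)^2\,\mathbb E\Big[\Big(6\sigma_x^2+8\frac{Y^2}{a^2}\Big)J(X;a\|Y)\Big]+o\big((b-a)^2\big), \tag{1}
$$

where $J(X;a\|Y)$ is the Fisher information of the posterior.

The proof in [1], the only one we know, passes from posterior means to the Hellinger distance, then to the Kullback–Leibler divergence, and then to its Fisher information expansion. The weight comes from a separate estimate of posterior second moments, which splits an integral along a level set of the likelihood and applies Jensen's inequality. This establishes the inequality for each fixed output. The remainder is then averaged over the output without a justification of the interchange of limits.

We replace the chain of divergences by one covariance identity. We replace the moment estimate by the observation that a Gaussian factor pulls a distribution toward the center of that factor. These two facts give the inequality for each output in a few lines. The second fact, used once more, justifies the averaging.

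The tools have precedents. Bounds on a difference of means in terms of variances go back to Hammersley and to Chapman and Robbins; see [2, Sec. 2.1]. The hyperbolic tangent identity that we use appears, in connection with Le Cam's distance, in [3]. Chebyshev's inequality for oppositely ordered functions is classical [4]. Conditioning on a noisier observation to avoid moment assumptions is an idea from the proof of [5, Prop. 7]. For bounds on the regret of a general mismatched prior, and the difficulties that heavy tails cause there, see [6]. Our proofs do not rely on results from these works.

## II. Setup

Let
$$Y=aX+V,$$
where $a>0$, $X\sim P$, and $V\sim\mathcal N(0,\sigma_v^2)$ is independent of $X$. We assume that $\sigma_x^2=\mathbb E[X^2]$ is finite. The input need not have a density or zero mean. We exclude constant inputs, which are recovered exactly at every assumed gain.

A receiver that assumes the gain $b>0$ uses the posterior
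$$
P_{b|y}(dx)\propto e^{-(y-bx)^2/(2\sigma_v^2)}\,P(dx) \tag{2}
$$
and its mean $\phi_b(y)=\mathbb E_b[X|y]$. Expectations without a subscript refer to the true gain $a$. Any polynomial in $x$ times the Gaussian factor in (2) is bounded in $x$, locally uniformly in $b>0$. Hence all posterior moments are finite and continuous in $b$, and we may differentiate in $b$ under the integral.

Put $S=X(Y-aX)/\sigma_v^2$. At $b=a$, the derivative in $b$ of the log-density of the output is $\mathbb E[S|Y]$, and that of the posterior is $S-\mathbb E[S|Y]$. The Fisher informations of [1] are therefore
$$
\begin{aligned}
J(X;a\|Y)&=\operatorname{Var}(S|Y),\\
J(X;a|Y)&=\mathbb E[\operatorname{Var}(S|Y)],\\
J(Y;a)&=\operatorname{Var}(\mathbb E[S|Y]).
\end{aligned} \tag{3}
$$
The first is positive almost surely. Indeed, if $x(y-ax)$ were $P$-a.s. constant for two values of $y$, subtraction would show that $X$ is constant.

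## III. Absolute Regret

### A. Deviation Analysis

By orthogonality, the excess mean square error of $\phi_b$ over $\phi_a$ is
$$R(b,a)=\mathbb E\big[(\phi_b(Y)-\phi_a(Y))^2\big].$$
Our main statement is the following.

**Lemma III.1.** *The regret is finite for every $b>0$, the constant*
$$C(a)=\mathbb E\big[\operatorname{Var}(X|Y)\,J(X;a\|Y)\big]$$
*is finite, and, as $b\to a$,*
$$
R(b,a)\le C(a)(b-a)^2+o\big((b-a)^2\big). \tag{4}
$$
*Moreover,*
$$
\operatorname{Var}(X|Y)\le 2\Big(\sigma_x^2+\frac{Y^2}{a^2}\Big), \tag{5}
$$
*and the factor $2$ can be dropped if $\mathbb E[X]=0$. In particular, (1) holds.*

*Proof.* See Appendix A.

Let $B(a)\in(0,\infty]$ be the expectation in (1). Since $C(a)$ is finite and at most $B(a)/3$, we have $C(a)<B(a)$. This gap absorbs the remainder. Using $\mathbb E[Y^2]=a^2\sigma_x^2+\sigma_v^2$, we obtain the next statement.

**Corollary III.1.** *For all $b$ sufficiently close to $a$, (1) holds with no remainder. If $J(X;a\|Y)$ and $Y^2$ are uncorrelated, it reads*
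$$R(b,a)\le (b-a)^2\Big(14\sigma_x^2+8\frac{\sigma_v^2}{a^2}\Big)J(X;a|Y).$$

### B. Efficient Channel Estimation

Now let $\hat a_n$ be an estimate of the gain computed from $n-1$ independent past outputs, and assume $J(Y;a)>0$. In [1], the deviation bound is applied to positive unbiased estimators that attain the Cramér–Rao bound.

If unbiasedness is required at every $a>0$, there are no such estimators. By Fatou's lemma as $a\downarrow0$, such an estimator would have mean zero under pure noise, which contradicts positivity. We therefore use an asymptotic form of the hypothesis. Call $(\hat a_n)$ *efficient at $a$* if $\hat a_n\ge\varepsilon$ for a fixed $\varepsilon>0$, and the variables
$$Z_n=(n-1)(\hat a_n-a)^2$$
are uniformly integrable with $\mathbb E[Z_n]\to1/J(Y;a)$.

**Lemma III.2.** *If $(\hat a_n)$ is efficient at $a$, then for all large $n$,*
$$\mathbb E[R(\hat a_n,a)]\le\frac1{n-1}\,\frac{B(a)}{J(Y;a)}.$$

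*Proof.* See Appendix B.

## IV. Relative Regret

### A. Deviation Analysis

The relative regret of [1] is
$$RR(b,a)=\mathbb E\left[\frac{(\phi_b(Y)-\phi_a(Y))^2}{\mathbb E_b[X^2|Y]+\mathbb E_a[X^2|Y]}\right].$$
The next bound appears in [1, Lemma IV.1] without the factor $\frac12$.

**Lemma IV.1.** *As $b\to a$,*
$$RR(b,a)\le\tfrac12(b-a)^2J(X;a|Y)+o\big((b-a)^2\big).$$

*Proof.* See Appendix C.

### B. Efficient Channel Estimation

**Lemma IV.2.** *If $(\hat a_n)$ is efficient at $a$, then for all large $n$,*
$$\mathbb E[RR(\hat a_n,a)]\le\frac1{n-1}\,\frac{J(X;a|Y)}{J(Y;a)}.$$

*Proof.* See Appendix B.

### C. Regret Scalar

The ratio $\rho(a)=J(X;a|Y)/J(Y;a)$ is called the regret scalar in [1]. The trade-off obtained there from the chain rule for Fisher information is, by (3), the law of total variance for $S=XV/\sigma_v^2$:
$$(\rho(a)+1)\,J(Y;a)=\operatorname{Var}(S)=\frac{\sigma_x^2}{\sigma_v^2}.$$

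**Example IV.1 (Gaussian Input).** Let $X\sim\mathcal N(0,\sigma_x^2)$ and $\gamma=a^2\sigma_x^2/\sigma_v^2$. Then
$$
\phi_b(y)=\frac{b\sigma_x^2\,y}{b^2\sigma_x^2+\sigma_v^2},\qquad
\operatorname{Var}(X|Y)=\frac{\sigma_x^2}{1+\gamma},\qquad
J(Y;a)=\frac{\sigma_x^2}{\sigma_v^2}\,\frac{2\gamma}{(1+\gamma)^2}.
$$
It follows that
$$
\lim_{b\to a}\frac{R(b,a)}{(b-a)^2}=\frac{\sigma_x^4}{\sigma_v^2}\,\frac{(1-\gamma)^2}{(1+\gamma)^3},
\qquad
C(a)=\frac{\sigma_x^4}{\sigma_v^2}\,\frac{1+\gamma^2}{(1+\gamma)^3}.
$$
The ratio of these quantities tends to $1$ as $\gamma\to0$ or $\gamma\to\infty$. Thus (4) cannot be improved by a universal constant factor.

## V. Recap and Conclusion

The difference between two posterior means is a covariance under the average of the two posteriors. Cauchy–Schwarz bounds its square by a product of two variances, which yield the posterior variance and the Fisher information. Chebyshev's inequality then provides both the explicit weight and an integrable envelope. This proves the absolute and relative regret bounds of [1], with smaller constants, for every input of finite power.

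## Appendix: Proofs

### A. Proof of Lemma III.1

We begin with the two covariance inequalities.

**Proposition A.1.** *Let $\mu,\nu$ be probability measures on $\mathbb R$ with $d\nu/d\mu=e^\theta$, and let $\lambda=(\mu+\nu)/2$. If $X,\theta\in L^2(\lambda)$, then*
$$(\mathbb E_\nu X-\mathbb E_\mu X)^2\le\operatorname{Var}_\lambda(X)\,\min\{4,\operatorname{Var}_\lambda(\theta)\}.$$

*Proof.* We have $d\nu-d\mu=T\,d\lambda$, where
$$T=2\,\frac{e^\theta-1}{e^\theta+1}=2\tanh\frac\theta2 .$$
Thus $\mathbb E_\lambda T=0$, and the difference of means is $\operatorname{Cov}_\lambda(X,T)$. Since $|T|\le2$ and $T$ is a $1$-Lipschitz function of $\theta$, its variance is at most $\min\{4,\operatorname{Var}_\lambda(\theta)\}$. Apply Cauchy–Schwarz. ∎

**Proposition A.2.** *Let $Q,Q'$ be probability measures with $Q'(dx)\propto e^{-\kappa(x-c)^2}Q(dx)$, where $\kappa>0$. For every $p\ge1$,*
$$\mathbb E_{Q'}|X-c|^p\le\mathbb E_Q|X-c|^p.$$

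*Proof.* Assume the right side is finite. The functions $u(x)=|x-c|^p$ and $w(x)=e^{-\kappa(x-c)^2}$ satisfy $(u(x)-u(x'))(w(x)-w(x'))\le0$. Integrating against $Q\otimes Q$ gives $\mathbb E_Q[uw]\le\mathbb E_Q[u]\,\mathbb E_Q[w]$. Divide by $\mathbb E_Q[w]$. ∎

**Step 1: The weight.** Proposition A.2 with $Q=P$ and $c=y/b$ gives
$$
\mathbb E_b\big[(X-y/b)^2\,\big|\,y\big]\le\int(x-y/b)^2P(dx). \tag{6}
$$
At $b=a$ the left side is at least $\operatorname{Var}(X|Y=y)$. The right side is at most $2(\sigma_x^2+y^2/a^2)$, and equals $\sigma_x^2+y^2/a^2$ if $\mathbb E[X]=0$. This proves (5). Inequality (6) also gives $|\phi_b(y)|\le\sigma_x+2|y|/b$, so $R(b,a)$ is finite.

**Step 2: A fixed output.** Replacing $(X,Y,b)$ by $(aX/\sigma_v,\,Y/\sigma_v,\,b/a)$ multiplies both $R(b,a)$ and $C(a)(b-a)^2$ by $a^2/\sigma_v^2$. We may therefore take $a=\sigma_v=1$. Write $b=1+h$, with $0<|h|\le0.1$.

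Apply Proposition A.1 to $\mu=P_{1|y}$ and $\nu=P_{b|y}$. By (2), $\theta$ differs from $hS_h$ by a constant, where $S_h=X(y-X-hX/2)$. Hence
$$
\frac{(\phi_b(y)-\phi_1(y))^2}{h^2}\le U_h(y)K_h(y), \tag{7}
$$
where
$$U_h=\operatorname{Var}_\lambda(X),\qquad K_h=\min\{4/h^2,\operatorname{Var}_\lambda(S_h)\}.$$
Posterior moments are continuous in $b$. So, as $h\to0$,
$$
U_h(y)\to\operatorname{Var}(X|Y=y),\qquad K_h(y)\to J(X;1\|Y=y). \tag{8}
$$
This is the required inequality for each output. It remains to dominate the right side of (7).

**Step 3: Averaging.** Let $Q_y(dx)\propto e^{-(y-x)^2/4}P(dx)$ be the posterior for the noisier output $Y'=X+\sqrt2\,V$. Write $\|\cdot\|_Q$ for the norm of $L^6(Q)$, and set
$$N(y)=6+\|X-y\|_{Q_y},\qquad G(y)=4(1+|y|)^2N(y)^6 .$$
The density of $V$ is at most $\sqrt2$ times that of $\sqrt2\,V$, so the same holds for $Y$ and $Y'$. Also $N(Y')^6\le32\,\mathbb E[6^6+8V^6\,|\,Y']$. Since $X$ is square integrable and independent of $V$,
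$$\mathbb E[G(Y)]\le128\sqrt2\;\mathbb E\big[(1+|X+\sqrt2\,V|)^2(6^6+8V^6)\big]<\infty .$$
We claim that
$$
U_hK_h\le G\qquad\text{and}\qquad K_h\le G. \tag{9}
$$

Completing the square shows that $P_{b|y}(dx)\propto e^{-\kappa(x-c)^2}Q_y(dx)$, with
$$\kappa=\frac{2b^2-1}4,\qquad c=y-\frac{2b}{2b^2-1}\,hy .$$
As $b\ge0.9$, we have $\kappa>0$ and $|c-y|\le3|hy|$. Proposition A.2 and the triangle inequality give
$$\|X-y\|_{P_{b|y}}\le\|X-c\|_{Q_y}+3|hy|\le\|X-y\|_{Q_y}+6|hy| .$$
The same argument at $b=1$ gives $\|X-y\|_{P_{1|y}}\le\|X-y\|_{Q_y}$. Therefore
$$\sqrt{U_h}\le\|X-y\|_\lambda\le N\max\{1,|hy|\}.$$

If $|hy|>1$, we use $K_h\le4/h^2$. This gives $K_h\le4y^2$ and $U_hK_h\le4y^2N^2$.

If $|hy|\le1$, then $U_h\le N^2$ and $\|X\|_\lambda\le|y|+N\le(1+|y|)N$. Furthermore,
$$\|y-X-hX/2\|_\lambda\le N+\tfrac12|h|(|y|+N)\le2N .$$
By Hölder's inequality, $K_h\le\mathbb E_\lambda[S_h^2]\le4(1+|y|)^2N^4$.

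Since $N\ge1$, (9) holds in both cases. By (8) and dominated convergence, $\mathbb E[U_h(Y)K_h(Y)]\to C(1)<\infty$. Together with (7), this proves (4). ∎

### B. Proof of Lemmas III.2 and IV.2

The bound on $|\phi_b|$ in Step 1 shows that $R(\cdot,a)$ is bounded on $[\varepsilon,\infty)$. By (4), on that interval
$$R(b,a)\le\big(C(a)+\eta(b)\big)(b-a)^2,$$
where $\eta\ge0$ is bounded and $\eta(b)\to\eta(a)=0$ as $b\to a$. Hence
$$(n-1)\,\mathbb E[R(\hat a_n,a)]\le C(a)\,\mathbb E[Z_n]+\mathbb E[Z_n\,\eta(\hat a_n)].$$
Since $\mathbb E[Z_n]$ is bounded, $\hat a_n\to a$ in probability. Uniform integrability then makes the last term tend to zero. The right side thus tends to $C(a)/J(Y;a)<B(a)/J(Y;a)$, which proves Lemma III.2.

For Lemma IV.2, note that $RR\le2$, because $(\phi_b-\phi_a)^2\le2(\mathbb E_b[X^2|y]+\mathbb E_a[X^2|y])$. Repeat the argument with Lemma IV.1 in place of (4). ∎

### C. Proof of Lemma IV.1

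The rescaling in Step 2 changes neither $RR(b,a)$ nor $(b-a)^2J(X;a|Y)$, so again take $a=\sigma_v=1$. We have
$$U_h\le\mathbb E_\lambda[X^2]=\tfrac12\big(\mathbb E_b[X^2|y]+\mathbb E_1[X^2|y]\big).$$
Thus (7) gives $RR(b,1)\le\frac12h^2\,\mathbb E[K_h(Y)]$. By (8), (9) and dominated convergence, $\mathbb E[K_h(Y)]\to J(X;1|Y)$. ∎
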